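# Whitening and Condensation in Laplace Learning on Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplace learning on Stiefel manifolds imposes moment constraints that keep a graph classifier from collapsing at low label rates. We ask what these constraints do at label rates where there is no collapse to prevent. On geometric graphs in dimension at least three, we show that the class scores of every local minimizer converge to the class posterior multiplied by an explicit matrix. This matrix whitens the posterior, with gains capped at a level set by the smallest eigenvalue of the grounded Laplacian. The variance that the cap excludes condenses on a vanishing fraction of the vertices. Full whitening is in general inconsistent for three or more classes, while sufficient condensation restores the Bayes classifier, and we locate the transition between them. Finally, we show that the spectral active learning rule proposed with the model removes the cap. In an explicit example, enlarging the labeled set by a vanishing fraction with this rule lowers the limiting accuracy from the Bayes accuracy to zero.

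**Keywords:** semi-supervised learning, Stiefel manifold, consistency, active learning, grounded Laplacian

## 1 Introduction

Graph-based semi-supervised learning extends labels from a few vertices of a similarity graph to the others. Laplace learning (Zhu et al., 2003) uses the harmonic extension, which becomes nearly constant when labels are scarce (Nadler et al., 2009). For geometric graphs with length scale $\varepsilon$ and sufficiently large degree, Calder et al. (2020) proved that it collapses at label rates $\beta\ll\varepsilon^2$ and is consistent at rates $\beta\gg\varepsilon^2$.

Holtz et al. (2023) rule out collapse by requiring the columns of the embedding to be centered, orthogonal, and of prescribed norm. We call their model *Stiefel learning*. They report good accuracy at low, medium, and high label rates. They also propose to acquire labels using the principal eigenvector of the *grounded Laplacian*, the submatrix of the Laplacian indexed by the unlabeled vertices.

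The existing theory of this model concerns optimization. Chen et al. (2024) show that a sequential subspace method reaches a "qualified" critical point, and give a sufficient condition for such a point to be a global minimizer. The general matrix problem is NP-hard (Shu, 2026). To our knowledge, the classifier that the model converges to has not been identified.

In this work, we ask **where the prescribed variance goes**. When classes overlap, the class posterior has less variance than the constraints demand. An optimizer can stretch the posterior, which moves the decision boundaries. It can also place very large values on a few vertices far from all labels, which leaves almost every prediction unchanged. We determine how it divides the variance between these options.

Both effects have relatives elsewhere. Goldberg et al. (2008) showed that covariance normalization distorts unsupervised embeddings, and Mai and Couillet (2021) analyzed a norm-constrained graph classifier for two high-dimensional classes. The second effect is analogous to Bose–Einstein condensation among random impurities (Kac and Luttinger, 1973; Sznitman, 2023). We borrow two ideas from the theory of random obstacles. First, many small obstacles act as a constant potential (Kac, 1974; Rauch and Taylor, 1975). Second, at a logarithmic scale this potential competes with rare obstacle-free regions to determine the principal eigenvalue (Merkl and Wüthrich, 2001). We prove the graph versions that we need.

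### 1.1 Contribution

We study the whole range $\varepsilon^2\ll\beta\ll1$, on random $K$-nearest neighbor graphs with $K\gg\log M$ and on grids of any degree $K$. Here $M$ is the number of vertices and $d\ge3$ is the dimension. Our results are the following.

1. We give a closed formula for the limit of Stiefel learning (Theorem 7). It covers all local minimizers and all qualified critical points, and yields a sharp criterion for Bayes consistency (Proposition 8).
2. We show that the limit is governed by $\nu=K\beta^{1-d/2}$. It is the whitened posterior if $\nu\gg\log M$, and the posterior itself if $\nu\ll\log M$. Every intermediate case of the formula occurs.
3. We prove that $o(\beta M)$ queries chosen by the spectral score of Holtz et al. (2023) force the whitened limit (Theorem 9).
4. We give a distribution on which the whitened classifier is wrong with probability one, so that these queries take the accuracy from optimal to zero (Proposition 10).

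Section 2 describes the setting. Section 3 derives the limit from three deterministic conditions, and Section 4 verifies them for random labels. Section 5 treats active learning, Section 6 gives the example, and Section 7 concludes.

## 2 Preliminaries and notations

Fix a dimension $d\ge3$ and a number of classes $k\ge2$. The vertices are points $x_1,\dots,x_M$ of the flat torus $\mathbb T^d$, and functions on the torus are identified with their values at the vertices. Limits are taken as $M\to\infty$. We write $a\ll b$ for $a/b\to0$, and w.h.p. for "with probability tending to one". The constants $c,C>0$ do not depend on $M$.

Let $W=(w_{ij})$ be the weight matrix, $D_i$ the degrees, and $\mathcal L=D-W$. For matrices with $M$ rows, let
$$[X,Y]=\tfrac1M X^\top Y,\qquad \langle X,Y\rangle=\operatorname{tr}[X,Y],\qquad \|X\|^2=\langle X,X\rangle,\qquad \|X\|_1=\tfrac1M\sum_i|X_i|,$$
where $X_i$ is the $i$-th row and $|\cdot|$ is the Euclidean norm.

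### 2.1 Graphs and labels

We consider two families of graphs. The first is the construction used by Holtz et al. (2023), with growing $K$.

**(R) Random graphs.** The points are i.i.d. with a continuous positive density $\rho$, and $K\gg\log M$. Let $r_i$ be the distance from $x_i$ to its $K$-th nearest neighbor, and let $\psi(s)=e^{-4s^2}\mathbf 1_{s\le1}$. For $i\ne j$, set $w_{ij}=\frac12\psi(|x_i-x_j|/r_i)+\frac12\psi(|x_i-x_j|/r_j)$.

**(G) Grids.** The points form the periodic grid with $n$ sites per side, so $M=n^d$ and $\rho=1$. Unit weights join each site to the $K=(2r+1)^d-1$ other sites within lattice $\ell^\infty$-distance $r$. The integer $r\ge1$ is fixed or tends to infinity.

Set $\varepsilon=(K/M)^{1/d}$. Throughout, the label rate $\beta$ satisfies
$$\varepsilon^2\ll\beta\ll1 .$$
Multiplying $W$ by a scalar changes none of the learning methods. After such a rescaling, both families have the following properties (Appendix A.1). For (R) they hold almost surely, and we condition on the points.

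- **(P1)** We have $\max_i|D_i-1|\to0$ and $w_{ij}\le C/K$. Also $w_{ij}=0$ if $|x_i-x_j|>C\varepsilon$.
- **(P2)** The vertices split into cells of size $\asymp K$, indexed by $(\mathbb Z/\ell\mathbb Z)^d$ with $\ell\asymp1/\varepsilon$. Distinct vertices in equal or adjacent cells have $w_{ij}\ge c/K$.
- **(P3)** The empirical measure of the points converges weakly to $\rho\,dx$.

The *class posterior* $\eta(x)$ is a probability row vector in $\mathbb R^k$, continuous in $x$ almost everywhere. Each vertex belongs to the initial labeled set $S_0$ independently with probability $\beta$. It then receives an independent one-hot label $y_i$ with mean $\eta_i=\eta(x_i)$. The classes are balanced: $\int\eta\rho=\mathbf 1^\top/k$. Let
$$P=I-\tfrac1k\mathbf 1\mathbf 1^\top,\qquad \xi=\eta P,\qquad \Sigma=\int\xi^\top\xi\,\rho\,dx .$$
We assume that $\Sigma$ has the largest possible rank, $k-1$. Let $\sigma_1\ge\dots\ge\sigma_{k-1}>0$ be its nonzero eigenvalues, with orthonormal eigenvectors $v_j$, and let $v_k=\mathbf 1/\sqrt k$. Jensen's inequality and balance give $\sigma_j=\int(\eta v_j)^2\rho\le1/k$.

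Two scales will appear:
$$\kappa=\gamma\beta,\qquad \nu=K\beta^{1-d/2}.$$
Here $\gamma=1$ if $K\to\infty$. For grids with fixed $r$, $\gamma>0$ is the probability that the corresponding walk on $\mathbb Z^d$ never returns to its starting point. We will see that $\kappa$ is the rate at which a random walk meets labels. The number of labels within the distance $\varepsilon/\sqrt\beta$ that it travels before meeting one is of order $\nu$. Note that $\nu\ge\beta^{-1/2}\to\infty$.

### 2.2 Embeddings with label and moment constraints

Let $S$ be the labeled set and $\mathcal U$ its complement. Stiefel learning is the problem
$$\min_{X\in\mathbb R^{M\times k}}E(X):=\langle X,\mathcal LX\rangle\quad\text{s.t.}\quad [X,X]=I/k,\quad \mathbf 1^\top X=0,\quad X_i=y_i\ \ (i\in S).\tag{1}$$
Vertex $i$ is assigned a class $c_i$ at which $X_i$ is largest, so predictions depend only on $XP$. The error of $X$ and the Bayes error are
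$$\operatorname{err}(X)=\frac1M\sum_i\big(1-\eta(x_i)_{c_i}\big),\qquad \operatorname{err}_*=\int\big(1-\max_a\eta(x)_a\big)\rho\,dx .$$
Let $H$ be the Laplace learning solution, which minimizes $E$ under the label constraints alone. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the grounded Laplacian $\mathcal L_{\mathcal U}$.

We call a feasible $X$ *admissible* if, for some symmetric matrix $\Lambda$ and row vector $\mu$,
$$(\mathcal LX)_i=X_i\Lambda+\mu\quad(i\in\mathcal U),\qquad \Lambda\preceq\lambda_{k+2}I .$$
In these coordinates, a qualified critical point of Chen et al. (2024) has $\Lambda$ bounded by the $k$-th eigenvalue of $\mathcal L_{\mathcal U}$ compressed to the mean-zero vectors. By interlacing, that eigenvalue is at most $\lambda_{k+1}$, so qualified critical points are admissible.

**Proposition 1 (Admissible points).** *Let $|S|<M/(2k)$ and let $M$ be large. Every local minimizer of (1) is admissible. If $X$ is admissible and $X'$ is feasible, then*
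$$E(X)\le E(X')+4(\lambda_{k+2}-\lambda_1).$$

*Proof.* The Gram matrix of the columns of $(X,\mathbf 1)$ restricted to $\mathcal U$ is $M\operatorname{diag}(I/k,1)$ minus a positive semidefinite matrix of trace $2|S|<M/k$. These columns are therefore independent. Hence the constraints are regular, and a local minimizer has multipliers $\Lambda,\mu$.

Choose $z\neq0$ in the span of the first $k+2$ eigenvectors of $\mathcal L_{\mathcal U}$, orthogonal to $\mathbf 1$ and to the columns of $X$. For each unit $v\in\mathbb R^k$, the direction $zv^\top$ is tangent to the constraints. The second-order condition gives $v^\top\Lambda v\le\langle z,\mathcal Lz\rangle/\|z\|^2\le\lambda_{k+2}$.

For the inequality, we expand the Lagrangian as in Holtz et al. (2023). Let $\Delta=X'-X$. It vanishes on $S$, has mean zero, and satisfies $[\Delta,X]+[X,\Delta]=-[\Delta,\Delta]$. Thus
$$E(X')-E(X)=\langle\Delta,\mathcal L\Delta\rangle-\langle\Delta,\Delta\Lambda\rangle\ge(\lambda_1-\lambda_{k+2})\|\Delta\|^2,$$
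and $\|\Delta\|\le2$. $\square$

## 3 Whitening and Condensation

In this section, we solve (1) asymptotically for a deterministic sequence of labeled sets. For $\theta\in[0,1]$, define
$$G_\theta=\sum_{j<k}\frac{v_jv_j^\top}{h_j},\qquad h_j=\max\big\{\sqrt{k\sigma_j},\,1-\theta\big\}.\tag{2}$$
This matrix is continuous in $\theta$, and $\eta G_\theta=\xi G_\theta$. At the endpoints, $G_0=P$, while $G_1$ acts on $\mathbf 1^\perp$ as the whitening matrix $(k\Sigma)^{-1/2}$.

Let $A=\mathcal L_{\mathcal U}/\kappa$. Functions of $A$ are extended to $M\times M$ matrices by zero rows and columns on $S$. In particular, $e^{-tA}$ has nonnegative entries for $t\ge0$.

**Proposition 2 (Capped whitening).** *Suppose that*

- **(H1)** $\|H-\eta\|\to0$;
- **(H2)** $\|e^{-A}f-e^{-1}f\|\to0$ *for every column $f$ of $\eta$;*
- **(H3)** $\lambda_1/\kappa$ *and* $\lambda_{3k+1}/\kappa$ *both converge to* $\theta\in[0,1]$.

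*Then (1) is feasible for large $M$, and every sequence of admissible points satisfies $\|XP-\eta G_\theta\|_1\to0$.*

*Proof.* Summing the columns shows that (H2) holds for $f=\mathbf 1$. In particular, $|S|/M\to0$. Let $\Pi$ be the spectral projection of $A$ onto $[1-\delta_M,1+\delta_M]$. If $\delta_M\to0$ slowly enough, (H1) and (H2) give
$$\|\eta-\Pi\eta\|+\|\mathbf 1-\Pi\mathbf 1\|+\|H-\Pi H\|\to0.\tag{3}$$
If $X$ satisfies the label constraints, then $E(X)=E(H)+\kappa J(X)$, where
$$J(X)=\langle X-H,A(X-H)\rangle .$$
Write $G=G_\theta$, and define
$$\Psi(Y)=\|Y-\eta\|^2+\theta(1-\|Y\|^2),\qquad \Psi_*=\lim_{M\to\infty}\Psi(\xi G).$$

*Upper bound.* Fix $0<s<1$, and set
$$Y=H+\Pi(s\xi G-\eta)+(\Pi\mathbf 1)b,$$
where the row vector $b$ is chosen so that $\mathbf 1^\top Y=0$. By (3) and balance, this is possible with $b\to0$, and $\|Y-s\xi G\|\to0$. The matrix $Y$ satisfies the label constraints. Since $G\Sigma G\preceq I/k$, we have $[Y,Y]\prec I/k$ for large $M$.

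In the span of the first $3k+1$ eigenvectors of $A$, choose the $k$ columns of a matrix $\Phi$ with $[\Phi,\Phi]=I$. Require them to be orthogonal to $\mathbf 1$ and to the columns of $Y$ and $A(Y-H)$. These are only $2k+1$ linear conditions on that span. Then
$$X'=Y+\Phi\,(I/k-[Y,Y])^{1/2}$$
is feasible. As $Y-H$ lies in the range of $\Pi$,
$$J(X')\le J(Y)+\frac{\lambda_{3k+1}}\kappa(1-\|Y\|^2)=\Psi(s\xi G)+o(1).$$
Let $s\uparrow1$. By Proposition 1 and (H3), admissible points satisfy
$$\limsup J(X)\le\Psi_*.\tag{4}$$

*Lower bound.* Let $X$ be admissible, and now put $Y=H+\Pi(X-H)$ and $R=X-Y$. Both have bounded norm. The matrix $R$ vanishes on $S$ and satisfies $\Pi R=0$. By (3), $[Y,R]\to0$ and $[\mathbf 1,R]\to0$. The constraints therefore give
$$[\mathbf 1,Y]\to0,\qquad [Y,Y]+[R,R]\to I/k.\tag{5}$$
Since $\Pi$ commutes with $A$,
$$J(X)=\|Y-\eta\|^2+\langle R,AR\rangle+o(1)=\Psi(Y)+\langle R,(A-\lambda_1/\kappa)R\rangle+o(1).$$
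The mean of $Y$ tends to zero and $\xi v_k=0$. Up to a constant and $o(1)$, $\Psi(Y)$ is thus
$$(1-\theta)\|Yv_k\|^2+\sum_{j<k}\Big((1-\theta)\|Yv_j\|^2-2\langle Yv_j,\xi v_j\rangle\Big).$$
Up to a term independent of $Y$, the $j$-th summand equals
$$h_j\|(Y-\xi G)v_j\|^2+(h_j-1+\theta)\big(1/k-\|Yv_j\|^2\big).$$
At $Y=\xi G$ this expression tends to zero, because either $h_j=1-\theta$ or $\sigma_j/h_j^2=1/k$. Using (5), we obtain
$$\begin{aligned}J(X)-\Psi_*={}&\sum_{j<k}\Big(h_j\|(Y-\xi G)v_j\|^2+(h_j-1+\theta)\|Rv_j\|^2\Big)\\&+(1-\theta)\|Yv_k\|^2+\langle R,(A-\lambda_1/\kappa)R\rangle+o(1).\end{aligned}\tag{6}$$
Apart from the $o(1)$, all terms on the right are nonnegative. By (4), each tends to zero. Hence $\|YP-\xi G\|\to0$. If $\theta=1$, then also $\|RP\|\to0$, and the proof is complete.

*Localization of the remainder.* Suppose $\theta<1$, and fix $\theta<\theta'<1$. Let $R'=\mathbf 1_{[0,\theta']}(A)R$. The last quadratic term in (6) gives $\|R-R'\|\to0$. For any $t>0$, a column $f$ of $R'$ can be written as $e^{-tA}g$ with $\|g\|\le e^{t\theta'}\|f\|$. By symmetry and entrywise nonnegativity of $e^{-tA}$,
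$$\|f\|_1\le\langle e^{-tA}\mathbf 1,|g|\rangle\le\|e^{-tA}\mathbf 1\|\,e^{t\theta'}\|f\| .$$
By (3), $\|e^{-tA}\mathbf 1\|\to e^{-t}$. Thus $\limsup\|f\|_1\le Ce^{-t(1-\theta')}$ for every $t$. It follows that $\|R\|_1\to0$. $\square$

**Remark (The condensate).** In direction $v_j$, $j<k$, the embedding has variance exactly $1/k$, while its limit has variance $\sigma_j/h_j^2$. Since the limit is bounded and the convergence is in $\|\cdot\|_1$, the difference is carried by $o(M)$ vertices. It is positive exactly when $\sqrt{k\sigma_j}<1-\theta$.

## 4 Stiefel Learning with Random Labels

In this section, we verify (H1)–(H3) and determine $\theta$.

### 4.1 Absorption of the random walk

Let $Z_u$ be the continuous-time walk with jump rates $w_{ij}$. Its transition matrix is $p_u=e^{-u\mathcal L}$, and the uniform distribution is stationary. We write $\mathbf P_i,\mathbf E_i$ for the walk started at $i$, and $\Pr,\mathbb E$ for the randomness of the labels. After reaching a vertex, the walk stays there for unit time with probability at least $e^{-2}$. Therefore
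$$\mathbf P_i(Z\text{ visits }j\text{ during }[a,b])\le e^2\int_a^{b+1}p_u(i,j)\,du.\tag{7}$$
The following estimates are proved in Appendix A.2.

**Lemma 3 (Walk estimates).** *Fix $0<s<t$.*

1. *For large $M$ and all $j\ne i$, $\mathbf P_i(Z\text{ visits }j\text{ during }[s/\kappa,t/\kappa])\le C_s/\nu$.*
2. *The number of distinct vertices visited by time $t/\kappa$, multiplied by $\beta$, converges to $t$ in probability, uniformly in the starting vertex.*
3. *If $f$ is bounded and continuous almost everywhere, then $M^{-1}\sum_{i,j}p_u(i,j)|f_j-f_i|\to0$, uniformly for $u\le t/\kappa+1$.*

Let $\tau_0$ be the hitting time of $S_0$, and let $q_i(t)=\mathbf P_i(\tau_0>t/\kappa)$.

**Proposition 4 (Exponential absorption).** *For fixed $t,\delta>0$, there is $c>0$ such that, for large $M$,*
$$\max_i\Pr\big(q_i(t)>e^{-t}+\delta\big)\le e^{-c\nu}.$$
*Moreover, $\max_i\mathbb E|q_i(t)-e^{-t}|\to0$.*

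*Proof.* We use the self-bounding inequality of Boucheron et al. (2000). Let $g\ge0$ be a function of independent variables, and let $g_j$ not depend on the $j$-th variable. If $0\le g-g_j\le1$ and $\sum_j(g-g_j)\le g$, then
$$\Pr(g\le\mathbb Eg-x)\le\exp\big(-x^2/(2\,\mathbb Eg)\big)\qquad(x>0).$$

Choose $0<s<t$ with $e^{-(t-s)}<e^{-t}+\delta/4$, and set
$$F(S_0)=\mathbf P_i\big(Z\text{ visits }S_0\setminus\{i\}\text{ during }[s/\kappa,t/\kappa]\big).$$
Then $q_i(t)\le1-F$. A fixed set of $v$ vertices avoids $S_0$ with probability $(1-\beta)^v$. Lemma 3(2) and the Markov property thus give, uniformly in $i$,
$$\mathbb EF\to1-e^{-(t-s)},\qquad \mathbb Eq_i(t)\to e^{-t}.$$

The difference $F(S_0)-F(S_0\setminus\{j\})$ is the probability that $j$ is the only vertex of $S_0\setminus\{i\}$ visited in the time interval. It is at most $b=C_s/\nu$ by Lemma 3(1). These events are disjoint, so the differences sum to at most $F$. Applying the inequality to $F/b$ gives
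$$\Pr(F\le\mathbb EF-\delta/2)\le e^{-\delta^2/(8b)},$$
which proves the first claim. That claim implies $\mathbb E(q_i(t)-e^{-t})_+\to0$ uniformly. Together with convergence of the mean, this proves the second. $\square$

The first conclusion of the next proposition is a noisy-label form of the consistency of Laplace learning (Calder et al., 2020). For Section 5, we need it to tolerate additional labels.

**Proposition 5 (Stability under additional labels).** *Let $S\supseteq S_0$ satisfy $|S\setminus S_0|\le N$, where $N\ll\beta M$. The added vertices and their one-hot labels may be arbitrary. Then (H1) and (H2) hold in probability. For fixed $j$ and $\delta>0$, we have $\lambda_j\le(1+\delta)\kappa$ w.h.p.*

*Proof.* Let $\tau$ be the hitting time of $S$. By (7), a walk with uniform starting point visits $S\setminus S_0$ by time $t/\kappa$ with probability at most
$$e^2(1+t/\kappa)N/M\to0.\tag{8}$$
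Let $f$ be bounded and continuous almost everywhere. We have
$$(e^{-A}f)_i=\mathbf E_i[f(Z_{1/\kappa});\,\tau>1/\kappa].$$
By (8) and Lemma 3(3), this vector differs from $(f_iq_i(1))_i$ by $o(1)$ in $\|\cdot\|_1$. Proposition 4 and boundedness give $\|e^{-A}f-e^{-1}f\|\to0$ in probability. This proves (H2).

Apply the same conclusion to $j$ continuous functions that are orthonormal in $L^2(\rho)$. The min–max principle then gives $e^{-\lambda_j/\kappa}\ge e^{-1-\delta}$ w.h.p.

For (H1), recall that $H_i=\mathbf E_i\,y_{Z_\tau}$. Fix $0<s<t$, and put
$$\alpha_{ij}=\mathbf P_i(Z_{\tau_0}=j,\ s/\kappa<\tau_0\le t/\kappa).$$
By (8) and Proposition 4,
$$\mathbb E\|H-\eta\|_1\le C(s+e^{-t})+o(1)+\frac1M\sum_i\mathbb E\Big|\sum_{j\in S_0}\alpha_{ij}(y_j-\eta_j)\Big|+\frac1M\sum_{i,j}\mathbb E\alpha_{ij}\,|\eta_j-\eta_i|.$$
We have $\alpha_{ii}=0$, $\sum_j\alpha_{ij}\le1$, and $\alpha_{ij}\le C_s/\nu$. Conditional on $S_0$, the sum involving $y_j$ has second moment at most $\sum_j\alpha_{ij}^2\le C_s/\nu\to0$. Next, (7) gives
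$$\mathbb E\alpha_{ij}\le e^2\beta\int_0^{t/\kappa+1}p_u(i,j)\,du,$$
so the last sum tends to zero by Lemma 3(3). Let $s\to0$ and $t\to\infty$. The rows of $H$ and $\eta$ are probability vectors, so convergence in $\|\cdot\|_1$ implies (H1). $\square$

### 4.2 The smallest eigenvalues of the grounded Laplacian

Walks from typical vertices are absorbed at rate $\kappa$. The smallest eigenvalues can be lower, because they also detect rare regions with few labels.

**Proposition 6 (Transition at the spectral edge).** *Let $S=S_0$ and fix $j$. The following limits hold in probability.*

1. *If $\nu\gg\log M$, which always holds for (R), then $\lambda_j/\kappa\to1$.*
2. *For (G) with $\nu\ll\log M$, we have $\lambda_j/\kappa\to0$.*
3. *In all cases, $(\lambda_j-\lambda_1)/\kappa\to0$.*
4. *For (G) with fixed $r$, every $\theta\in[0,1]$ is the limit of $\lambda_1/\kappa$ for some sequence of label rates.*

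*Proof.* (1) The row sums of $e^{-A}$ are the numbers $q_i(1)$, so $e^{-\lambda_1/\kappa}\le\max_iq_i(1)$. By Proposition 4 and a union bound, this is at most $e^{-1}+\delta$ w.h.p., for each $\delta>0$. Proposition 5 gives the upper bound on $\lambda_j$.

The remaining claims concern grids, where $\mathcal L=I-W$. For a cube $Q$ with $L$ sites per side, let $\lambda(Q)$ be the least Rayleigh quotient of $\mathcal L$ over vectors supported in $Q\setminus S_0$, with $\lambda(Q)=\infty$ if this set is empty. Call cubes *separated* if their pairwise distances exceed $r$. By min–max, $j$ separated cubes with $\lambda(Q)\le z$ force $\lambda_j\le z$. Let $f_Q$ be the lattice distance to the complement of $Q$. This function changes by at most $r$ across an edge, and its Rayleigh quotient is at most $Cr^2/L^2$.

(2) Fix $b\ge1$, and take $L=\lceil br/\sqrt\beta\rceil$. A cube contains no label with probability at least $e^{-Cb^d\nu}=M^{-o(1)}$. Since $L^d\le Cb^d\nu/\beta\le Cb^d\nu^3$, there are $M^{1-o(1)}$ separated cubes. By independence, at least $j$ of them contain no label w.h.p. Hence $\lambda_j\le C\beta/b^2$ w.h.p., and $b$ is arbitrary.

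(3) Choose $r/\sqrt\beta\ll L\ll n$, which is possible because $r/n\asymp\varepsilon\ll\sqrt\beta$. Put $B=(n/L)^d\to\infty$. Cover the grid by the middle halves of at most $CB$ cubes with bounded overlap, and set $\chi_Q=f_Q/(\sum_{Q'}f_{Q'}^2)^{1/2}$. Then $\sum_Q\chi_Q^2=1$. The IMS localization identity (see Simon, 1983), which follows here by expanding the square, gives
$$\sum_Q(\chi_Qf)^\top\mathcal L(\chi_Qf)-f^\top\mathcal Lf=\frac12\sum_{i,i'}w_{ii'}f_if_{i'}\sum_Q\big(\chi_Q(i)-\chi_Q(i')\big)^2\le C\frac{r^2}{L^2}|f|^2 .$$
Taking $f$ to be a principal eigenvector of $\mathcal L_{\mathcal U}$ yields $\min_Q\lambda(Q)\le\lambda_1+o(\beta)$.

Fix $\delta\in(0,1)$. All the $\lambda(Q)$ have the same finitely supported law. Let $z$ be the least value with $\Pr(\lambda(Q)\le z)\ge B^{-1-\delta/2}$. A union bound over the cover shows that
$$\lambda_1\ge z-o(\beta)\quad\text{w.h.p.}\tag{9}$$
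In particular, $z=O(\beta)$ by Proposition 5.

Now add an independent labeled set $T$ of rate $\beta_1=1-(1-\beta)^\delta\sim\delta\beta$. Suppose $\lambda(Q)\le z$ before this addition, and let $\varphi\ge0$ be a minimizer with $|\varphi|=1$. Setting $\varphi$ to zero on $T$ raises $\varphi^\top\mathcal L\varphi$ by at most $2\sum_{i\in T}\varphi_i(W\varphi)_i$, which has mean at most $2\beta_1$. It lowers $|\varphi|^2$ by an amount with mean $\beta_1$. By Markov's inequality, with conditional probability at least $1/2$, the new value of $\lambda(Q)$ is at most
$$\frac{z+8\beta_1}{1-4\beta_1}\le z+9\delta\beta\qquad(M\text{ large}).$$

For an increasing event $\mathcal A$ of finitely many independent Bernoulli($p$) variables, one has $\Pr_{p^{1+\delta}}(\mathcal A)\le\Pr_p(\mathcal A)^{1+\delta}$ (Grimmett, 1999, Theorem 2.38). The event $\{\lambda(Q)\le z+9\delta\beta\}$ is increasing in the set of *unlabeled* vertices. Adding $T$ changes their density from $p=1-\beta$ to $p^{1+\delta}$. At the original rate, we therefore have
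$$\Pr\big(\lambda(Q)\le z+9\delta\beta\big)\ge\big(\tfrac12B^{-1-\delta/2}\big)^{1/(1+\delta)}\gg1/B .$$
There are at least $cB$ separated cubes, so independence gives $\lambda_j\le z+9\delta\beta$ w.h.p. Combine this with (9) and let $\delta\to0$.

(4) Let $m(\beta)$ be a median of $\lambda_1/\kappa$. Since $z$ is deterministic, the proof of (3) shows that $\lambda_1/\kappa-m(\beta)\to0$ in probability along every allowed sequence of rates.

Move $\beta$ in steps of size at most $M^{-2}$ from the rate with $\nu=(\log M)^2$ to the rate with $\nu=(\log M)^{1/2}$. By (1) and (2), the medians at the endpoints tend to $1$ and $0$. At consecutive rates, the labeled sets can be coupled to agree with probability at least $1-1/M$, and the ratio of the values of $\kappa$ tends to one. Applying the concentration statement at the worst step for each $M$ shows that consecutive medians differ by $o(1)$ uniformly. Some rate therefore has median $\theta+o(1)$. $\square$

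### 4.3 Convergence of the classifier

We now combine Propositions 2, 5, and 6.

**Theorem 7 (Limit of Stiefel learning).** *Let $S=S_0$ and $\theta_M=\min\{1,\lambda_1/\kappa\}$. For both families of graphs and all rates $\varepsilon^2\ll\beta\ll1$, problem (1) is feasible w.h.p., and*
$$\sup_{X\text{ admissible}}\|XP-\eta G_{\theta_M}\|_1\to0\quad\text{in probability.}$$
*The limit is the whitened posterior $\eta G_1$ for (R), and for (G) when $\nu\gg\log M$. It is the centered posterior $\eta P$ for (G) when $\nu\ll\log M$. On grids of fixed degree, every $\eta G_\theta$ with $\theta\in[0,1]$ occurs as a limit.*

*Proof.* By Propositions 5 and 6(3), every subsequence has a further subsequence along which (H1), (H2), $(\lambda_1/\kappa-1)_+\to0$, and $(\lambda_{3k+1}-\lambda_1)/\kappa\to0$ hold almost surely. Fix such an outcome. Along any subsequence on which $\theta_M$ converges, Proposition 2 applies to every choice of admissible points. Compactness of $[0,1]$ and continuity of $G_\theta$ give feasibility and the displayed convergence. The remaining statements follow from Proposition 6. $\square$

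For grids of fixed degree, the transition is thus at $\beta\asymp(\log M)^{-2/(d-2)}$. This is far above the rate $\varepsilon^2\asymp M^{-2/d}$ beyond which Laplace learning is consistent.

**Proposition 8 (Criterion for consistency).** *Suppose $\|XP-\eta G_\theta\|_1\to0$. If $\Sigma$ is a multiple of $P$, or if*
$$\theta\le1-\sqrt{k\sigma_1},$$
*then $\operatorname{err}(X)\to\operatorname{err}_*$. If neither condition holds, and the support of the law of $\eta$ contains a neighborhood of the center of the simplex, then $\liminf\operatorname{err}(X)>\operatorname{err}_*$.*

*Proof.* By (2), one of the two conditions holds exactly when $G_\theta=gP$ for some $g\ge1$. In that case, the posterior of the class $c_i$ falls short of the maximum by at most $2|X_iP-g\xi_i|$. Averaging proves the first claim.

Otherwise, $k\ge3$. We claim that, for some row vector $z\perp\mathbf 1$, the vectors $z$ and $zG_\theta$ have unique maxima at different coordinates. Suppose not. As $G_\theta$ is invertible on $\mathbf 1^\perp$, both maxima are unique for a dense set of $z$. By continuity, $G_\theta$ then preserves each cone
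$$\mathcal C_a=\{z\perp\mathbf 1:\ z_a=\max\nolimits_bz_b\}.$$
It also preserves $\bigcap_{a\ne b}\mathcal C_a$, which is the ray through $-e_b^\top P$. So the rows of $P$ are eigenvectors of the symmetric matrix $G_\theta$. No two are orthogonal, so their eigenvalues agree, and $G_\theta$ is a multiple of $P$. This contradiction proves the claim.

Scale $z$ so that $\mathbf 1^\top/k+z$ lies in the support. For posteriors in a small open neighborhood of this point, the limit selects a fixed class by a margin of at least $c$, and that class has posterior at least $c$ below the maximum. By (P3), a positive fraction of the vertices have such posteriors. All but $o(M)$ of them are assigned that class. $\square$

## 5 Active Learning with the Spectral Score

Let $u$ be an eigenvector of the current grounded Laplacian for its smallest eigenvalue, and let $\tilde d_i=\sum_{j\in\mathcal U}w_{ij}$. The spectral rule of Holtz et al. (2023) queries a vertex in
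$$\operatorname*{arg\,max}_{i\in\mathcal U}\ \tilde d_i\,u_i^2,\tag{10}$$
adds it to $S$, and repeats. It is designed to increase $\lambda_1$. In this section, we show that it brings $\lambda_1/\kappa$ to one with very few queries, and so removes the cap in (2).

**Theorem 9 (Spectral queries force whitening).** *Start from $S_0$ and make $N$ queries by (10), where*
$$N\ll\beta M,\qquad\log(M/N)\ll\nu .$$
*For example, $N=\lceil\beta^aM\rceil$ is allowed for every fixed $a>1$. For any choice of eigenvectors, tie-breaking, and returned labels, the resulting problem satisfies*
$$\lambda_1/\kappa\to1,\qquad\sup_{X\text{ admissible}}\|XP-\eta G_1\|_1\to0,\qquad\|H-\eta\|\to0$$
*in probability.*

*Proof.* Fix $\delta\in(0,1)$. Define, using the initial labeled set only,
$$\mathcal B=\{i:\ q_i(1)>e^{-1+\delta/2}\}.$$
By Proposition 4, $\mathbb E|\mathcal B|\le Me^{-c\nu}\ll N$. Hence $|\mathcal B|<N$ w.h.p.

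We show that, for large $M$, every query made while $\lambda_1\le(1-\delta)\kappa$ lies in $\mathcal B$. Taking absolute values does not increase the Rayleigh quotient and does not change the score. We may therefore assume $u\ge0$ and $\max u=u_z=1$. The eigenvalue equation at $z$ gives
$$D_z-\lambda_1=\sum_{j\in\mathcal U}w_{zj}u_j\le\tilde d_z .$$
If $i$ is the queried vertex, then
$$D_iu_i^2\ge\tilde d_iu_i^2\ge\tilde d_z\ge D_z-\kappa .$$
By (P1), $u_i\ge1-o(1)$, uniformly over these steps. Adding labels can only reduce survival probabilities. With $A$ denoting the current operator, we get
$$q_i(1)\ge(e^{-A}\mathbf 1)_i\ge(e^{-A}u)_i=e^{-\lambda_1/\kappa}u_i\ge(1-o(1))e^{-1+\delta}.$$
Thus $i\in\mathcal B$.

The eigenvalue $\lambda_1$ never decreases, and no vertex is queried twice. If $\lambda_1\le(1-\delta)\kappa$ at the end, then $\mathcal B$ contains all $N$ queries, which has vanishing probability. Together with Proposition 5, this gives (H1)–(H3) in probability with $\theta=1$. Proposition 2, applied along almost surely convergent subsequences, gives the limit of $XP$.

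Finally, for $N=\lceil\beta^aM\rceil$, we have $\log(M/N)\le a\log(1/\beta)\ll\beta^{-1/2}\le\nu$. Also $N\ll\beta M$, since $\beta M\to\infty$. $\square$

## 6 An Example

In this section, we show that whitening can make every prediction wrong. Take $k=21$ classes, indexed by the two-element subsets of $\{1,\dots,7\}$. Divide the torus into 21 slabs of equal $\rho$-mass, indexed by the same pairs. On slab $a$, let $\eta$ be uniform over the ten pairs disjoint from $a$. The classes are balanced. The Bayes accuracy is $1/10$, and random guessing has accuracy $1/21$.

**Proposition 10 (From optimal accuracy to zero).** *For this posterior, the following limits of the accuracy $1-\operatorname{err}$ hold in probability, uniformly over admissible points.*

1. *For (R), the accuracy of Stiefel learning tends to $0$ at every rate $\varepsilon^2\ll\beta\ll1$.*
2. *For (G) with fixed $r$ and $(\log M)^{-2/(d-2)}\ll\beta\ll1$, it tends to $1/10$. After $\lceil\beta^2M\rceil$ queries by (10), it tends to $0$.*

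*In all these cases, the accuracy of Laplace learning tends to $1/10$.*

*Proof.* Let $\Gamma$ be the adjacency matrix of the Kneser graph, which joins disjoint pairs. On slab $a$, we have $\eta=e_a^\top\Gamma/10$, and so $k\Sigma=\Gamma^2P/100$. Adjacent pairs have three common neighbors, and distinct nonadjacent pairs have six. Therefore
$$\Gamma^2=4I-3\Gamma+6\,\mathbf 1\mathbf 1^\top .$$
On $\mathbf 1^\perp$, the eigenvalues of $\Gamma$ thus lie in $\{1,-4\}$. It follows that $\Sigma$ has rank $20$ and that $\Gamma(\Gamma^2)^{-1/2}=(2\Gamma+3I)/5$ on this subspace. On slab $a$,
$$\eta G_1=\tfrac15\,e_a^\top(2\Gamma+3I)P .$$
Up to a common shift, its entries are $3/5$ at class $a$, $2/5$ at the ten classes disjoint from $a$, and $0$ elsewhere. The unique maximum is at class $a$, whose posterior on this slab is zero.

Whenever $\|XP-\eta G_1\|_1\to0$, all but $o(M)$ vertices therefore receive a class of posterior zero. The claims follow from Theorems 7 and 9, Proposition 8, and (H1). $\square$

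**Remark.** The loss is caused by where the queries are placed. Raising the random label rate from $\beta$ to $\beta+\beta^2$ adds the same number of labels on average, and Theorem 7 shows that the accuracy still tends to $1/10$.

## 7 Conclusion

We have identified the limit of Stiefel learning at all label rates $\varepsilon^2\ll\beta\ll1$ on two families of geometric graphs. The moment constraints whiten the class posterior up to a gain of $(1-\theta)^{-1}$, where $\theta$ is the limit of $\lambda_1/\kappa$, and the remaining variance condenses on a negligible set. A small grounded eigenvalue therefore protects the classifier from its constraints. Spectral active learning removes this protection with a vanishing fraction of additional labels.

Our results are asymptotic and concern the model (1) and the score (10). They do not cover the cut-based refinement or the multi-eigenvector score with a margin term used in the experiments of Holtz et al. (2023). We also leave open the rates $\beta=O(\varepsilon^2)$, random nearest neighbor graphs with fixed $K$, and the exact dependence of $\theta$ on $\nu/\log M$ inside the transition.

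## Appendix A. Additional Proofs

### A.1 Properties of the graphs

For (G), divide the weights by $K$. Properties (P1) and (P3) are immediate. For (P2), split each coordinate circle into $\ell=\lceil n/\lceil r/2\rceil\rceil$ intervals of nearly equal length. Their lengths lie between $cr$ and $\lceil r/2\rceil$, so vertices in equal or adjacent product cells are within distance $r$.

For (R), let $\omega_d$ be the volume of the unit ball and $\bar\psi$ the mean of $\psi(|x|)$ over that ball. Put $\bar r_i=(K/(M\omega_d\rho(x_i)))^{1/d}\asymp\varepsilon$, and fix $\delta\in(0,1)$. Chernoff's inequality gives $|r_i/\bar r_i-1|\le\delta/2$ for all $i$, except with probability $CMe^{-cK}$. On this event, uniform continuity of $\rho$ and monotonicity of $\psi$ imply, for large $M$ and $j\ne i$,
$$\psi\Big(\frac{|x_i-x_j|}{(1-\delta)\bar r_i}\Big)\le w_{ij}\le\psi\Big(\frac{|x_i-x_j|}{(1+\delta)\bar r_i}\Big).$$
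Given $x_i$, the sums of these bounds over $j$ are sums of independent $[0,1]$ variables, with means $(1+o(1))(1\pm\delta)^dK\bar\psi$. Chernoff's inequality again gives $D_i=(1+O(\delta))K\bar\psi$ for all $i$, with a failure probability of the same form. Dividing the weights by $K\bar\psi$ gives (P1).

For (P2), use cubes of side $1/\lceil C_0/\varepsilon\rceil$. If $C_0$ is large, the union of two adjacent cubes has diameter less than $\min_ir_i$. Every cube contains $\asymp K$ points, by the same concentration bound. All failure probabilities are summable because $K\gg\log M$, so the Borel–Cantelli lemma applies. Property (P3) is the law of large numbers. $\square$

### A.2 Proof of Lemma 3

We first prove, by the method of Nash (1958), that
$$p_u(i,j)\le\frac{C}{K(1+u)^{d/2}}\qquad(i\ne j,\ 0\le u\le\varepsilon^{-2}).\tag{11}$$
For an integer $1\le b\le\ell$, group the cells into boxes with between $b$ and $2b$ cells per side. Let $\bar f$ denote the cell averages of a vector $f$. By (P2) and Jensen's inequality, both $|f-\bar f|^2$ and $K$ times the sum of squared differences of $\bar f$ over adjacent cells are at most $Cf^\top\mathcal Lf$. Apply the Poincaré inequality for a box in $\mathbb Z^d$ to the cell averages. The mean of these averages in a box has absolute value at most $C\sum_{i\in\text{box}}|f_i|/(Kb^d)$. Hence
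$$|f|^2\le Cb^2f^\top\mathcal Lf+\frac{C}{Kb^d}\Big(\sum_i|f_i|\Big)^2 .$$

Let $w_j$ be the $j$-th column of $W$, and put $g(u)=K|p_uw_j|^2$. The entries of $p_uw_j$ are nonnegative and sum to at most $2$. The function $g$ is nonincreasing, $g(0)\le C$, and
$$-g'\ge cb^{-2}(g-C_1b^{-d}).$$
As long as $g\ge2C_1\ell^{-d}$, we may take $b=\lceil(2C_1/g)^{1/d}\rceil$ and obtain $-g'\ge cg^{1+2/d}$. Since $\ell\asymp1/\varepsilon$, it follows that $g(u)\le C(1+u)^{-d/2}$ for $u\le\varepsilon^{-2}$. By Cauchy–Schwarz,
$$w_i^\top p_uw_j\le CK^{-1}(1+u)^{-d/2}.$$
For $i\ne j$, decomposition at the first and last jumps gives
$$p_u(i,j)=w_{ij}\int_0^ue^{-D_ia-D_j(u-a)}\,da+\iint_{a,a'\ge0,\ a+a'\le u}e^{-D_ia-D_ja'}\,w_i^\top p_{u-a-a'}w_j\,da\,da' .$$
All degrees are at least $1/2$ and $w_{ij}\le C/K$, so (11) follows.

(1) For large $M$, we have $t/\kappa+1\le\varepsilon^{-2}$. By (7), (11), and $d\ge3$, the probability is at most $C_s\kappa^{d/2-1}/K\le C_s/\nu$.

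(2) By (P1), the number of jumps by time $t/\kappa$ is $(1+o(1))t/\kappa$ in probability, uniformly in the starting point.

Suppose $K\to\infty$, so that $\kappa=\beta$. By (11), the probability of returning to a vertex $i$ within time $\varepsilon^{-2}$ is at most
$$\int_0^{\varepsilon^{-2}}\sum_{j\ne i}p_u(i,j)w_{ji}\,du\le C/K .$$
By the strong Markov property, the expected number of visits that are followed by a return before time $t/\kappa$ is at most $C(1+t/\kappa)/K=o(1/\beta)$. The other visits are in bijection with the distinct vertices visited, which proves the claim.

Suppose instead that $r$ is fixed. The range of the walk on $\mathbb Z^d$, divided by its number of steps, converges in probability to $\gamma$ (Spitzer, 1976, Section 4). Up to time $t/\kappa$, its maximal displacement is $O(\beta^{-1/2})=o(n)$ in probability. Projection to the torus is therefore injective on its range w.h.p. Since $\beta\gamma/\kappa=1$, the claim follows.

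(3) For Lipschitz $f$, (P1) gives
$$\frac1M\sum_{i,j}p_u(i,j)(f_j-f_i)^2=2\langle f,(I-p_u)f\rangle\le2u\langle f,\mathcal Lf\rangle\le C_fu\varepsilon^2,$$
which tends to zero uniformly for $u\le t/\kappa+1$. Replacing a general $f$ by a Lipschitz function $\tilde f$ changes the quantity in the lemma by at most $2\|f-\tilde f\|_1$. By (P3), this converges to $2\int|f-\tilde f|\rho$, which can be made arbitrarily small. $\square$
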